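\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\q}{q_{\omega}}
\newcommand{\method}{\textsc{MicroAdam}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\method{} Tracks Preconditioned SGD:\\ A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the non-convex convergence theorem for \method{}~\citep{microadam}, a version of AMSGrad that compresses both its gradients and its error feedback. One summation by parts shows that, on every sample path and at all times, each coordinate of the iterate is within a constant multiple of the step-size of a preconditioned SGD sequence. That sequence has no momentum and no error buffer, and its preconditioner is fixed before the gradient is drawn. The usual descent argument for SGD then gives the theorem, with the original assumptions, step-size, leading constants and order of remainder. Under the Polyak-\L{}ojasiewicz condition, the same argument removes the dimension from the leading term of the known rate.
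\end{abstract}

\section{Introduction}

Adam~\citep{adam} and AMSGrad~\citep{amsgrad} keep dense gradient statistics, which are expensive to store for large models. The \method{} optimizer of \citet{microadam} saves memory by building these statistics from compressed gradients, and by keeping the compression error in a buffer that is compressed as well. Their main theorem states that the method still converges at rate $\mathcal O(1/\sqrt T+d/T)$ after $T$ steps on a smooth non-convex function of $d$ variables.

A proof has to deal with momentum, with the error buffer, and with the correlation between the preconditioner and the current gradient. The existing proof handles them together inside the descent inequality, where they produce many cross terms. We ask whether all three can be removed before the loss function enters the argument.

\paragraph{Contributions.} We show that they can. Write the update as $\theta_{t+1}=\theta_t-\eta A_tm_t$, with preconditioner $A_t$ and momentum $m_t$. We compare it with
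\begin{equation}\label{eq:shadow}
x_1=\theta_1,\qquad x_{t+1}=x_t-\eta A_{t-1}h_t,
\end{equation}
where $h_t$ is the uncompressed stochastic gradient at $\theta_t$ plus the zero-mean noise from compressing the buffer. Our main observation (Lemma~\ref{lem:track}) is that
\[
\|\theta_t-x_t\|_\infty=\mathcal O(\eta)\qquad\text{for all $t$, on every sample path.}
\]
Indeed, up to a factor proportional to $\eta$, each coordinate of $\theta_t-x_t$ is a \emph{convex combination} of bounded numbers. Since $A_{t-1}$ is known before $h_t$ is drawn, \eqref{eq:shadow} can then be analyzed like ordinary SGD.

The whole proof consists of an induction bounding the optimizer state, this observation, and one descent step. It uses no result from \citet{microadam}. As a by-product, it gives a rate under the Polyak-\L{}ojasiewicz (PL) condition in which $d$ appears only in the second-order term.

\section{Related Work}

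The closest work is the original proof of \citet{microadam}, which extends the Comp-AMS analysis of \citet{compams} to a compressed buffer. Both follow the approach to AMSGrad of \citet{chen} and \citet{zhou}: momentum is absorbed into a shifted iterate, and the increments $A_{t-1}-A_t$ become error terms in the descent inequality, which are summable by monotonicity. We borrow the momentum identity, the lagged preconditioner and the use of monotonicity from this line of work. For uncompressed AMSGrad, \citet{alacaoglu} give a shorter proof without the shifted iterate; their bound has $d$ and $\log T$ in its leading term. \citet{ldadam} analyze a low-rank relative of \method{} whose buffer also absorbs the momentum lost by projection.

Comparing an algorithm with a nearby SGD sequence is the perturbed iterate method of \citet{mania}. It was applied to error feedback by \citet{stich}, \citet{alistarh} and \citet{karimireddy}, and \citet{elastic} isolated $\mathcal O(\eta)$-closeness as a general condition called elastic consistency. Our descent step is this standard argument in a weighted norm. Unbiased compression of the error buffer was studied for SGD by \citet{conef}.

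To our knowledge, what is new here is that the sequence \eqref{eq:shadow}, with no correction for the changing preconditioner, stays uniformly close to the iterates. This is what lets us drop the increments $A_{t-1}-A_t$ from the descent inequality.

\section{The \method{} Algorithm}

\paragraph{Notation.} The loss is $f\colon\R^d\to\R$ and $\|\cdot\|$ is the Euclidean norm. Powers and maxima of vectors are taken coordinate-wise. The gradient compressor is $\mathcal C$ and the error compressor is $\mathcal Q$.

\paragraph{Algorithm Description.} Algorithm~\ref{alg} is the form of the method covered by the convergence theorem \citep[Algorithm~3]{microadam}. We have only given a name to its preconditioner, and we set $A_0=\epsilon^{-1/2}I$ accordingly.

\begin{algorithm}[H]
\caption{\method{} in its analytical form}\label{alg}
\begin{algorithmic}[1]
\State Given $\beta_1,\beta_2\in(0,1)$, $\epsilon,\eta>0$ and $\theta_1\in\R^d$, set $e_1=m_0=v_0=\hat v_0=0$
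\For{$t=1,\dots,T$}
\State draw a stochastic gradient $g_t$ at $\theta_t$
\State $\tilde g_t=\mathcal C(g_t+e_t)$
\State $e_{t+1}=\mathcal Q(g_t+e_t-\tilde g_t)$
\State $m_t=\beta_1m_{t-1}+(1-\beta_1)\tilde g_t$
\State $v_t=\beta_2v_{t-1}+(1-\beta_2)\tilde g_t^2$, \quad $\hat v_t=\max(v_t,\hat v_{t-1})$
\State $\theta_{t+1}=\theta_t-\eta A_tm_t$, \quad where $A_t=\diag\big((\hat v_t+\epsilon)^{-1/2}\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Proof Intuition.} Error feedback and momentum both postpone part of each gradient, and the total amount waiting to be applied is bounded. A postponed part is eventually applied with a smaller preconditioner than the one in force when it arrived. But each entry of the preconditioner drops by at most $\epsilon^{-1/2}$ over the \emph{entire run}, so the total discrepancy is bounded too.

\section{Convergence Guarantees for \method{}}

All assumptions below are those of \citet{microadam}. As usual, norm bounds hold almost surely, and unbiasedness is conditional on everything that happened before the draw in question. We also keep their convention for $\mathcal O(\cdot)$: it displays the dependence on $G$, $d$ and $T$, treats the other problem and compression parameters as constants, and counts the quantity $C_0$ below as $\mathcal O(G)$. The symbol $\widetilde{\mathcal O}$ also hides powers of $\log T$.

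\subsection{Gradient and Error Compression}

\begin{assumption}\label{as:C}
There is $q\in[0,1)$ such that $\|\mathcal C(x)-x\|\le q\|x\|$ for all $x$.
\end{assumption}

\begin{assumption}\label{as:Q}
There is $\omega\ge0$ such that $\E[\mathcal Q(x)]=x$ and $\|\mathcal Q(x)-x\|\le\omega\|x\|$ for all $x$.
\end{assumption}

We write $\q:=(1+\omega)q$. The condition $\q<1$ keeps the error buffer bounded.

\subsection{Convergence for Smooth Non-convex Functions}

\begin{assumption}\label{as:L}
The gradient of $f$ is $L$-Lipschitz, and $f\ge f^*$ for some $f^*\in\R$.
\end{assumption}

\begin{assumption}\label{as:G}
For every $t$, we have $\E[g_t]=\nabla f(\theta_t)$ and $\|g_t\|\le G$.
\end{assumption}

\begin{assumption}\label{as:var}
For every $t$, we have $\E\|g_t-\nabla f(\theta_t)\|^2\le\sigma^2$.
\end{assumption}

\paragraph{Main Result.} We prove Theorem~1 of \citet{microadam}, with an explicit remainder. The constants $C_0$ and $C_2$ are theirs:
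\[
C_0:=\sqrt{\frac{4(1+\q^2)^3}{(1-\q^2)^2}G^2+\epsilon},\qquad
C_2:=\omega q\Big(1+\frac{2\q}{1-\q^2}\Big),\qquad
R:=\frac{3G}{(1-\beta_1)(1-\q)}.
\]

\begin{Theorem}[Non-convex rate]\label{thm:main}
Suppose that Assumptions~\ref{as:C}--\ref{as:var} hold and $\q<1$. With $\eta=\min\{\frac{\epsilon}{4LC_0},\frac1{\sqrt T}\}$, the iterates of Algorithm~\ref{alg} obey
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(\theta_t)\|^2
\le 2C_0\left(\frac{f(\theta_1)-f^*}{\sqrt T}+\frac{L(\sigma^2+C_2^2G^2)}{\epsilon\sqrt T}\right)+\frac KT,
\]
where
\[
K:=\max\left\{\frac{16L^2C_0^2G^2}{\epsilon^2},\ \frac{2C_0L^2R^2d}{\epsilon^{3/2}}\right\}=\mathcal O\big(G^3(G+d)\big).
\]
\end{Theorem}

\paragraph{Discussion.} The proof is in Appendices~\ref{app:lemmas} and~\ref{app:nonconvex}. The original argument uses two virtual sequences, built from three auxiliary moving averages. It splits the descent inequality into four terms, each of which produces increments $A_{t-1}-A_t$, and then sums these increments in two norms. Here there is one virtual sequence, no auxiliary moving average and no such split. The increments occur once, as the weights of a convex combination. The descent step knows nothing about momentum or error feedback beyond the distance $\|\theta_t-x_t\|$ and the variance of $h_t$.

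\subsection{Convergence under the PL Condition}

\begin{assumption}\label{as:PL}
There is $\mu>0$ such that $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$.
\end{assumption}

\begin{Theorem}[PL rate]\label{thm:PL}
Suppose that Assumptions~\ref{as:C}--\ref{as:PL} hold, $\q<1$ and $T\ge2$. With $\eta=\min\{\frac{\epsilon}{4LC_0},\frac{2C_0\log T}{\mu T}\}$, the last iterate of Algorithm~\ref{alg} obeys
\[
\E f(\theta_{T+1})-f^*\le\frac{2\log T}{T}\cdot\frac{LC_0^2(\sigma^2+C_2^2G^2)}{\mu^2\epsilon}+\widetilde{\mathcal O}\left(\frac{G^5d}{T^2}\right).
\]
\end{Theorem}

\paragraph{Discussion.} For the same step-size, Theorem~2 of \citet{microadam} has this leading term and further ones, including one of order $G^3d\log T/T$. Thus, for given $q$ and $\omega$, the dimension moves to second order. In exchange, our remainder has $G^5d$ where theirs has $G^4(G+d)$. The proof is in Appendix~\ref{app:PL}.

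\section{Limitations}

Like the original theorem, our results concern Algorithm~\ref{alg}, and not the sliding-window implementation used in practice. The argument needs bounded gradients and a monotone preconditioner.

The dimension enters our bound as $\eta^2d$, while it enters the original fixed step-size bound as $d/T$. These have the same order when $\eta=1/\sqrt T$, although the suppressed constant differs and ours can be larger for small $\epsilon$. If $\eta$ is fixed and $T\to\infty$, the form $d/T$ is better. For completeness, Appendix~\ref{app:fixed} also recovers the original fixed step-size bounds, with their constants, and the original PL rate. It is not used for Theorems~\ref{thm:main} and~\ref{thm:PL}.

\appendix

\section{Deferred Proofs}

Throughout, Assumptions~\ref{as:C}--\ref{as:var} hold and $\q<1$. Put $\Delta:=f(\theta_1)-f^*$ and $V:=\sigma^2+C_2^2G^2$. Let $\zeta_t:=e_{t+1}-(g_t+e_t-\tilde g_t)$ be the noise added by $\mathcal Q$, and define $x_t$ by \eqref{eq:shadow} with
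\begin{equation}\label{eq:h}
h_t:=g_t+\zeta_t=\tilde g_t+e_{t+1}-e_t.
\end{equation}

\subsection{Intermediate Lemmas}\label{app:lemmas}

\begin{Lemma}[Bounded state]\label{lem:state}
Let $H:=G/(1-\q)$. For all $t\ge1$,
\[
\|e_t\|\le\q H,\qquad \|m_t\|\le(1+q)H,\qquad \|\zeta_t\|\le C_2G,\qquad
C_0^{-1}I\preceq A_t\preceq A_{t-1}\preceq\epsilon^{-1/2}I.
\]
\end{Lemma}

\begin{proof}
We use induction, starting from $e_1=0$. If $\|e_t\|\le\q H$, then $\|g_t+e_t\|\le G+\q H=H$, so $\|g_t+e_t-\tilde g_t\|\le qH$. Hence
\[
\|\tilde g_t\|\le(1+q)H,\qquad\|\zeta_t\|\le\omega qH,\qquad\|e_{t+1}\|\le qH+\omega qH=\q H.
\]
Averages and maxima preserve upper bounds, so $\|m_t\|\le(1+q)H$, and the entries of $\hat v_t$ lie in $[0,(1+q)^2H^2]$. These entries are non-decreasing in $t$ by definition. The stated constants follow from
\[
\frac1{1-\q}\le1+\frac{2\q}{1-\q^2},\qquad
\frac{1+q}{1-\q}\le\frac{(1+\q)^2}{1-\q^2}\le\frac{2(1+\q^2)}{1-\q^2}.\qedhere
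\]
\end{proof}

\begin{Lemma}[Tracking]\label{lem:track}
For all $t\ge1$, we have $\|\theta_t-x_t\|_\infty\le\eta R/\sqrt\epsilon$.
\end{Lemma}

\begin{proof}
Consider the amount of gradient waiting to be applied, before and after $h_t$ arrives:
\[
r_t:=e_t+\frac{\beta_1}{1-\beta_1}m_{t-1},\qquad w_t:=e_{t+1}+\frac{1}{1-\beta_1}m_t.
\]
Both have norm at most $3H/(1-\beta_1)=R$ by Lemma~\ref{lem:state}. The momentum update and \eqref{eq:h} give
\begin{equation}\label{eq:balance}
h_t=w_t-r_t,\qquad m_t=w_t-r_{t+1}.
\end{equation}
Substituting these and telescoping, with $r_1=0$, we get
\[
\frac{\theta_{t+1}-x_{t+1}}{\eta}=\sum_{s=1}^t(A_{s-1}h_s-A_sm_s)=A_tr_{t+1}+\sum_{s=1}^t(A_{s-1}-A_s)w_s.
\]
The matrices on the right are diagonal and non-negative, and they add up to $A_0=\epsilon^{-1/2}I$. So each coordinate is $\epsilon^{-1/2}$ times a convex combination of numbers in $[-R,R]$.
\end{proof}

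\subsection{Non-convex Analysis}\label{app:nonconvex}

We first treat a general step-size, and then specialize it.

\begin{Theorem}\label{thm:eta}
If $\eta\le\frac{\sqrt\epsilon}{2L}$, then
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(\theta_t)\|^2\le2C_0\left(\frac{\Delta}{\eta T}+\frac{\eta LV}{2\epsilon}+\frac{\eta^2L^2R^2d}{\epsilon^{3/2}}\right).
\]
\end{Theorem}

\begin{proof}
Write $p_t:=\nabla f(\theta_t)$, $u_t:=\nabla f(x_t)$ and $\langle a,b\rangle_t:=a^\top A_{t-1}b$, with norm $\|\cdot\|_t$. The quantities $p_t$, $u_t$ and $A_{t-1}$ are determined by the history before $g_t$ is drawn. Given this history, $h_t$ has mean $p_t$. Since $\zeta_t$ has mean zero even given $g_t$, we have
$\E\|h_t-p_t\|^2=\E\|g_t-p_t\|^2+\E\|\zeta_t\|^2\le V$. Therefore
\[
\E\|A_{t-1}h_t\|^2=\E\|A_{t-1}p_t\|^2+\E\|A_{t-1}(h_t-p_t)\|^2\le\frac{\E\|p_t\|_t^2}{\sqrt\epsilon}+\frac V\epsilon .
\]
By smoothness, $f(x_{t+1})\le f(x_t)-\eta\langle u_t,h_t\rangle_t+\frac{L\eta^2}2\|A_{t-1}h_t\|^2$. Taking expectations and using $\frac{L\eta}{2\sqrt\epsilon}\le\frac14$ gives
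\begin{equation}\label{eq:descent}
\E f(x_{t+1})\le\E f(x_t)+\eta\,\E\Big[\tfrac14\|p_t\|_t^2-\langle u_t,p_t\rangle_t\Big]+\frac{\eta^2LV}{2\epsilon}.
\end{equation}
For any vectors $u$ and $p$,
\begin{equation}\label{eq:square}
\tfrac14\|p\|_t^2-\langle u,p\rangle_t\le-\tfrac12\|p\|_t^2+\|u-p\|_t^2,
\end{equation}
because the two sides differ by $\|u-p/2\|_t^2$. Lemma~\ref{lem:state} gives $\|p_t\|_t^2\ge\|p_t\|^2/C_0$, and Lemma~\ref{lem:track} gives
\begin{equation}\label{eq:gap}
\|u_t-p_t\|_t^2\le\frac{L^2}{\sqrt\epsilon}\|x_t-\theta_t\|^2\le\frac{\eta^2L^2R^2d}{\epsilon^{3/2}}.
\end{equation}
Thus
\[
\frac{\eta}{2C_0}\E\|p_t\|^2\le\E f(x_t)-\E f(x_{t+1})+\frac{\eta^2LV}{2\epsilon}+\frac{\eta^3L^2R^2d}{\epsilon^{3/2}}.
\]
Sum over $t=1,\dots,T$, and use $x_1=\theta_1$ and $f\ge f^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $C_0\ge\sqrt\epsilon$, the step-size satisfies the condition of Theorem~\ref{thm:eta}. If $\eta=1/\sqrt T$, that theorem gives the claim. Otherwise $T<16L^2C_0^2/\epsilon^2$, and Assumption~\ref{as:G} already gives $\|\nabla f(\theta_t)\|^2\le G^2\le K/T$ for every $t$.
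\end{proof}

\subsection{Analysis under the PL Condition}\label{app:PL}

\begin{proof}[Proof of Theorem~\ref{thm:PL}]
In \eqref{eq:descent}, replace \eqref{eq:square} by
\begin{equation}\label{eq:square2}
\tfrac14\|p\|_t^2-\langle u,p\rangle_t\le-\tfrac12\|u\|_t^2+\tfrac12\|u-p\|_t^2,
\end{equation}
whose two sides differ by $\frac14\|p\|_t^2$. Put $\gamma:=\eta\mu/C_0\le2\log T/T<1$. By \eqref{eq:gap}, the bound $\|u_t\|_t^2\ge\|u_t\|^2/C_0$ and Assumption~\ref{as:PL},
\[
\E f(x_{t+1})-f^*\le(1-\gamma)\big(\E f(x_t)-f^*\big)+\frac\eta2\left(\frac{\eta LV}{\epsilon}+\frac{\eta^2L^2R^2d}{\epsilon^{3/2}}\right).
\]
To return to $\theta_t$, note that $f^*\le f(x-\nabla f(x)/L)$ and smoothness imply $\|\nabla f(x)\|^2\le2L(f(x)-f^*)$. Smoothness and Young's inequality then give
\[
f(\theta)-f^*\le f(x)-f^*+\frac{\|\nabla f(x)\|^2}{2L}+L\|\theta-x\|^2\le2(f(x)-f^*)+L\|\theta-x\|^2.
\]
Unrolling the recursion and applying Lemma~\ref{lem:track}, we obtain
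\[
\E f(\theta_{T+1})-f^*\le2(1-\gamma)^T\Delta+\frac{\eta LC_0V}{\mu\epsilon}+\eta^2R^2d\left(\frac{C_0L^2}{\mu\epsilon^{3/2}}+\frac L\epsilon\right).
\]
Since $\eta\le\frac{2C_0\log T}{\mu T}$, the second term is at most the claimed leading term, and the third is $\widetilde{\mathcal O}(G^5d/T^2)$. If $\eta=\frac{2C_0\log T}{\mu T}$, then $(1-\gamma)^T\le e^{-\gamma T}=T^{-2}$. Otherwise $\gamma=\frac{\mu\epsilon}{4LC_0^2}$, and $e^{-\gamma T}\le(\gamma T)^{-2}=\mathcal O(G^4/T^2)$.
\end{proof}

\subsection{Recovering the Original Fixed Step-size Bounds}\label{app:fixed}

This complement trades $\eta^2d$ for $d/T$. It uses the virtual iterate of \citet{microadam} and \citet{compams}, which in our notation is $z_t:=\theta_t-\eta A_{t-1}r_t$. The strategy here is theirs, shortened by \eqref{eq:balance}. Put
\begin{gather*}
C_1:=\frac{\beta_1(1+C_2)}{1-\beta_1}+\frac{2\q}{1-\q^2},\qquad \delta:=\frac{\eta C_1G}{\sqrt\epsilon},\\
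N:=\frac{\eta LV}\epsilon+\frac{L^2\delta^2}{\sqrt\epsilon},\qquad \kappa:=(1+C_1)G^2+(1+2C_1)LG\delta.
\end{gather*}

\begin{Proposition}\label{prop}
If $\eta\le\frac{\epsilon}{4LC_0}$, then
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(\theta_t)\|^2\le2C_0\left(\frac\Delta{\eta T}+N+\frac{\kappa d}{T\sqrt\epsilon}\right).
\]
If Assumption~\ref{as:PL} holds as well, then
\[
\E f(\theta_{T+1})-f^*\le\Big(1-\frac{\eta\mu}{C_0}\Big)^T\Delta+\frac{C_0N}\mu+\frac{\eta\kappa d}{\sqrt\epsilon}+G\delta+\frac{L\delta^2}2.
\]
\end{Proposition}

\begin{proof}
The definitions and \eqref{eq:balance} give $r_{t+1}=\beta_1(r_t+h_t)+(1-\beta_1)e_{t+1}$. Since $\|h_t\|\le(1+C_2)G$ and $\|e_{t+1}\|\le\frac{2\q}{1-\q^2}G$, induction yields $\|r_t\|\le C_1G$. So $\|z_t-\theta_t\|\le\delta$, and $\bar u_t:=\nabla f(z_t)$ has norm at most $G+L\delta$. With $D_t:=A_{t-1}-A_t$, \eqref{eq:balance} also gives
\[
\frac{z_{t+1}-z_t}\eta=-A_th_t+D_tr_t=-A_{t-1}g_t-A_t\zeta_t+D_t(g_t+r_t).
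\]
The operator norm of $D_t$ is at most $\min\{\tr D_t,\epsilon^{-1/2}\}$. Moreover $\E\langle\bar u_t,A_t\zeta_t\rangle=0$, since $\bar u_t$ and $A_t$ are determined before $\mathcal Q$ is called at step $t$. Hence
\begin{align*}
\E\langle\bar u_t,z_{t+1}-z_t\rangle&\le-\eta\,\E\langle\bar u_t,p_t\rangle_t+\eta(G+L\delta)(1+C_1)G\;\E\tr D_t,\\
\frac L2\E\|z_{t+1}-z_t\|^2&\le\frac{\eta^2L}\epsilon\big(\E\|p_t\|^2+V\big)+\eta C_1LG\delta\;\E\tr D_t.
\end{align*}
The step-size condition gives $\frac{\eta L}\epsilon\|p_t\|^2\le\frac14\|p_t\|_t^2$, so by smoothness
\[
\E f(z_{t+1})\le\E f(z_t)+\eta\,\E\Big[\tfrac14\|p_t\|_t^2-\langle\bar u_t,p_t\rangle_t\Big]+\frac{\eta^2LV}\epsilon+\eta\kappa\,\E\tr D_t.
\]
We have $\|\bar u_t-p_t\|_t^2\le L^2\delta^2/\sqrt\epsilon$ and $\sum_t\tr D_t\le\tr A_0=d/\sqrt\epsilon$. Applying \eqref{eq:square} and summing proves the first claim.

For the second claim we may assume $f\not\equiv f^*$. Then $\mu\le L$, because $\|\nabla f\|^2\le2L(f-f^*)$, and so $\eta\mu/C_0\le\frac14$. Applying \eqref{eq:square2} and Assumption~\ref{as:PL} gives
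\[
\E f(z_{t+1})-f^*\le\Big(1-\frac{\eta\mu}{C_0}\Big)\big(\E f(z_t)-f^*\big)+\eta N+\eta\kappa\,\E\tr D_t.
\]
Unroll this recursion and use $f(\theta_{T+1})\le f(z_{T+1})+G\delta+L\delta^2/2$.
\end{proof}

Since $C_0\ge\sqrt\epsilon$, the bounds of Proposition~\ref{prop} are term by term no larger than those of Theorems~3 and~4 of \citet{microadam}. Substituting the step-size of Theorem~\ref{thm:PL} into the second bound, as at the end of Appendix~\ref{app:PL}, gives their Theorem~2.

\end{document}
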